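# Deterministic Online Non-Uniform Facility Location up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Facility Location, each demand must be connected to an open facility as soon as it appears, and no decision can be undone. For $n$ demands, the optimal competitive ratio is known to be $\Theta(\frac{\log n}{\log\log n})$. For deterministic algorithms that are given $n$, in general metric spaces with non-uniform facility costs, we determine it up to an *additive* constant. Let $\rho(n)\ge 2$ solve $(\rho/2)^\rho=n$. For all sufficiently large $n$, a simple primal-dual algorithm has ratio at most $\rho(n)+12$, and every deterministic algorithm has ratio more than $\rho(n)-4$. If $n$ is not given, our algorithm has ratio at most $(1+o(1))\rho(n)=(1+o(1))\frac{\ln n}{\ln\ln n}$.

## 1 Introduction

An instance of metric Facility Location consists of a metric space, an opening cost for each point, and a multiset of demands. A solution opens facilities at some points. It pays their opening costs, plus the distance from every demand to the facility that serves it. In *Online Facility Location*, introduced by Meyerson [9], the demands are revealed one by one and must be served immediately. Facilities are never closed and demands are never reassigned.

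**Related Work.** Meyerson [9] gave a randomized $O(\log n)$-competitive algorithm. Fotakis [4] proved that the optimal ratio is $\Theta(\frac{\log n}{\log\log n})$. His lower bound applies to randomized algorithms. His upper bound is deterministic and allows non-uniform costs, but it has large constants and a long analysis. Anagnostopoulos et al. [1] gave a simpler deterministic $O(\log n)$-competitive algorithm for uniform costs in Euclidean spaces of fixed dimension.

Our starting point is Fotakis's primal-dual algorithm SNFL [3]. It handles every metric space and arbitrary opening costs, with ratio at most $4\log_2(n+1)+2$. Nagarajan and Williamson [10] analyzed this approach by dual fitting and extended it to facility leasing.

The sharpest leading constant that we know of is due to Lang [8]. His analysis gives the ratio $(2+o(1))\frac{\ln n}{\ln\ln n}$ for Meyerson's randomized algorithm with uniform costs. He also proves a randomized lower bound with leading constant $1/3$. When the demands arrive in random order, constant ratios are possible [9]. Recent improvements in that model use the knowledge of $n$ [5, 11]. In this paper the order is adversarial.

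**Contribution.** For real $x\ge1$, let $\rho(x)$ be the unique $\rho\ge2$ with $(\rho/2)^\rho=x$. Then

$$\rho(n)=\frac{\ln n}{\ln\ln n-\ln\ln\ln n-\ln 2+o(1)} .$$

We present a deterministic primal-dual algorithm for arbitrary metric spaces and opening costs, and we prove the following.

- If $n$ is given and sufficiently large, the algorithm has ratio at most $\rho(n)+12$ (Theorem 1).
- If $n$ is not given, it has ratio at most $(1+O(\frac1{\ln\ln n}))\rho(n)$. Another choice of parameters gives $\max\{\ln n+7,\ 11.2\}$, which is below the bound of [3] for every $n\ge4$ (Theorem 2).
- For sufficiently large $n$, every deterministic algorithm has ratio more than $\rho(n)-4$. This holds even if $n$ is given and all opening costs are $1$ or $\infty$ (Theorem 3).

Hence the optimal deterministic ratio for known $n$ is $\rho(n)\pm O(1)$. To our knowledge, it was previously determined only up to a constant factor. The threshold on $n$ in Theorem 1 is enormous and we have not optimized it. For moderate $n$, the relevant guarantee is Theorem 2(a).

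Several ingredients come from earlier work. Paying for facilities with dual bids goes back to Jain and Vazirani [7], and maintaining dual feasibility online is the idea of [3]. Withdrawing a demand's bids once it has paid appears in the offline greedy algorithm of Jain et al. [6], and it resembles the use of unsatisfied demands in [4]. Scaling facility costs against distances is standard [2]. Counting the distance scales around an optimal facility, and an adversary that descends a tree, both follow [4]. What we add is a calibration of the bids and a charging scheme that together lose only an additive constant, and a lower-bound metric that matches them.

**Problem Definition and Notation.** We are given a finite metric space $(M,d)$ and opening costs $f_z\in[0,\infty]$ for $z\in M$, at least one of them finite. The demands are points of $M$, possibly repeated, and the $j$-th demand arrives in round $j$. The algorithm may then open facilities, and must assign the demand to an open one. It is $R$-competitive if its total cost is at most $R$ times the offline optimum on every instance.

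We write $d(F,v)=\min_{z\in F}d(z,v)$, with $d(\emptyset,v)=\infty$, and $x^+=\max\{x,0\}$. The *logarithmic length* of an interval $J=(a,b]$ with $a,b>0$ is $\|J\|=\int_J d\ell/\ell=(\ln(b/a))^+$. The interval is empty if $b\le a$.

**Organization.** Section 2 describes the algorithm and states the results. Section 3 establishes the algorithm's invariant. Section 4 proves Theorem 2 by a short charging argument, which Section 5 refines to prove Theorem 1. Section 6 contains the lower bound, and Section 7 lists open questions.

## 2 The Primal-Dual Algorithm

The algorithm *Retiring-Bids Facility Location* (RBFL, Fig. 1) has a parameter $\sigma\in(0,1]$ and, for each round $j$, parameters $m_j\ge A_j\ge1$. We write $m_v,A_v$ for the parameters of the round in which demand $v$ arrives.

On arrival, $v$ receives a *level* $\alpha_v\ge 0$, which never changes. Its *bid* for a point $z$ is

$$b_v(z)=\sigma\,\big(A_v\alpha_v-m_v\,d(v,z)\big)^+ .$$

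The algorithm keeps the set $F$ of open facilities, a set $U$ of *active* demands, and the *potentials* $p(z)=\sum_{v\in U}b_v(z)$. The level of a new demand $v$ is $d(F,v)$, unless this would push some potential above the corresponding opening cost. In that case the level stops where the first constraint would be violated, and a facility opens at the corresponding point. Every active demand whose bidding range contains the new facility then *retires* and withdraws all its bids.

```
F ← ∅;  U ← ∅;  p(z) ← 0 for all z
for each new demand v:
    τ(z) ← [ (f_z − p(z))/σ + m_v d(v,z) ] / A_v  for all z
    w ← argmin_z τ(z);   α_v ← min{ d(F,v), τ(w) }
    U ← U ∪ {v};   p(z) ← p(z) + b_v(z) for all z
    if α_v < d(F,v) then
        F ← F ∪ {w}
        for each x ∈ U with m_x d(x,w) ≤ A_x α_x:
            U ← U \ {x};   p(z) ← p(z) − b_x(z) for all z
    assign v to a nearest facility in F
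```

**Fig. 1.** The algorithm RBFL.

**Intuition.** The dual of the standard linear relaxation maximizes $\sum_v\pi_v$ subject to $\sum_v(\pi_v-d(v,z))^+\le f_z$ for all $z$. With constant parameters, RBFL keeps $\pi_v=A\alpha_v/m$ feasible for the active demands, in the instance with opening costs $f_z/(\sigma m)$.

To see where $\rho$ comes from, suppose that we aim at ratio $R$ and that the optimum has a single facility $c$. A demand at distance $\delta$ from $c$ is harmless unless our nearest facility is farther than $R\delta$. If we react by opening a facility at distance $\delta$ from such demands, it may be at distance $2\delta$ from $c$. So one opening brings us closer to $c$ by a factor of about $R/2$. The distances that matter span a factor of about $n$, so we need about $\ln n/\ln(R/2)$ openings. This number equals $R$ when $R=\rho(n)$. Accordingly we take $m\approx R/2$. We also take $A\approx\ln m$, which makes the linear bids tangent to the logarithmic measure of progress.

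Each demand enters $U$ once and leaves it at most once. Given its parameters, RBFL therefore uses $O(n|M|)$ arithmetic operations. Our results are as follows, where $\mathrm{Fac}^*$ and $\mathrm{Asg}^*$ are the facility and assignment costs of an optimal solution.

**Theorem 1.** *Let $\rho(n)\ge e^{31}$. With parameters depending only on $n$, RBFL is $(\rho(n)+12)$-competitive on all instances with at most $n$ demands.*

**Theorem 2.** *Let $\sigma=1$ and $m_j=e^{A_j}+A_j$. The following hold for every number $n$ of demands.*

*(a) If $A_j=A\ge1$ for all $j$, the cost of RBFL is at most*
$$\Big(\frac{\ln n+5}{A}+2\Big)\mathrm{Fac}^*+\Big(2+\frac1A\Big)(e^A+A)\,\mathrm{Asg}^* .$$
*In particular, $A=1$ gives ratio at most $\max\{\ln n+7,\ 11.2\}$.*

*(b) If $A_j=\max\{1,\ln(\rho(j)/6)\}$, the ratio is at most $(1+O(\frac1{\ln\ln n}))\rho(n)$ as $n\to\infty$.*

**Theorem 3.** *Let $\rho(n)\ge20$. There is a metric space with opening costs in $\{1,\infty\}$ in which every deterministic algorithm, even one given $n$, has ratio more than $\rho(n)-4$ on some sequence of $n$ demands.*

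Theorem 2(a) bounds the ratio by a constant for the finitely many $n$ excluded from Theorem 1. So the optimal deterministic ratio for known $n$ is $\rho(n)\pm O(1)$ for all $n$.

### 2.1 Preliminaries

Fix a demand sequence and an optimal solution $F^*$, whose facilities we call *centers*. For a point $x$, let $c_x$ be a center nearest to $x$, with ties broken in a fixed way. Let $d_v^*=d(v,c_v)$, so that $\mathrm{Asg}^*=\sum_vd_v^*$. Let $D_j(c)$ be the distance from $c$ to the algorithm's facilities at the end of round $j$. It is non-increasing in $j$, and $D_0(c)=\infty$.

Let $a_v$ be the round in which $v$ arrives. If $v$ retires, let $t_v\ge a_v$ be that round and $z_v$ the facility opened in it. The *payers* of a facility $z$ form the set $P_z=\{v:z_v=z\}$. A demand that never retires is a *survivor*. The *share* of $v$ is

$$\gamma_v=\alpha_v+b_v(z_v)\ \text{ if $v$ retires},\qquad \gamma_v=\alpha_v\ \text{ if $v$ survives}.$$

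Let $C=\sum_v\gamma_v$. Demands of level zero have zero bids and zero shares, so we omit them from all sets and sums after Lemma 1.

The *unit* of a demand of positive level is $u_v=\alpha_v/m_v$. For a center $c$ we define the normalized distances

$$r_v(c)=\frac{d(v,c)}{u_v},\qquad s_v=\frac{d(v,z_v)}{u_v},\qquad y_v(c)=\frac{d(z_v,c)}{u_v},\qquad Y_v(c)=s_v+r_v(c),$$

the last three only for retired $v$. Then $s_v\le A_v$ and $y_v(c)\le Y_v(c)$. Moreover,

$$b_v(c)=\sigma\alpha_v(A_v-r_v(c))^+,\qquad b_v(z_v)=\sigma\alpha_v(A_v-s_v),\qquad m_vd_v^*=\alpha_v\,r_v(c_v).$$

### 2.2 Outline of the Analysis

The algorithm's cost is at most $C$ (Lemma 1). During the lifetime of a retired demand, the distance from a nearby center $c$ to the open facilities sweeps through an interval of values (Lemma 2). We give the demand a credit proportional to its bid for $c$ times the logarithmic length of this interval. Demands whose intervals share a point were active together, so their bids add up to at most $f_c$. Integrating over the scales proves Theorem 2.

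For Theorem 1, we give a common interval to those payers of a facility for which this accounting has little slack. This does not overload any scale (Lemmas 5 and 6). Each share is then covered up to a correction term (Lemma 7), and the correction terms telescope (Lemma 8).

## 3 Basic Properties

**Lemma 1 (Main Invariant).** *At all times, $p(z)\le f_z$ for all $z\in M$. A demand that opens a facility retires in the same round. The algorithm's total cost is at most $C$.*

*Proof.* Assume that the invariant holds when $v$ arrives. Then all $\tau(z)$ are non-negative and some $\tau(z)$ is finite, so $0\le\alpha_v<\infty$. The inequality $\alpha_v\le\tau(z)$ says that

$$\sigma(A_v\alpha_v-m_vd(v,z))\le f_z-p(z).$$

The right side is non-negative, so adding $b_v(z)$ preserves the invariant. Retirements only lower the potentials.

If $v$ opens $w$, the displayed inequality is an equality at $w$. Thus $m_vd(v,w)\le A_v\alpha_v$, so $v$ retires and $d(v,w)\le\alpha_v$. Also, the potential of $w$ reaches $f_w$. Every active demand with a positive bid for $w$ retires, and therefore

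$$f_w=\sum_{x\in P_w}b_x(w). \tag{1}$$

If $v$ opens nothing, its assignment cost is $d(F,v)=\alpha_v$. So every demand has assignment cost at most its level, and (1) accounts for the facility cost. □

**Corollary 1.** *Let $V$ be a set of retired demands with $a_v\le t_w$ for all $v,w\in V$. Then $\sum_{v\in V}b_v(z)\le f_z$ for all $z\in M$.*

*Proof.* All of $V$ is active just after its last member is added to $U$. □

In particular, Corollary 1 applies to a single retired demand and to the payers of one facility.

**Lemma 2.** *Let $v$ be a retired demand, $c$ a center, and $r=r_v(c)$.*

*(a) $D_{a_v-1}(c)\ge(m_v-r)u_v$. If $a_v<t_v$, then also $D_{a_v-1}(c)\le(m_v+r)u_v$.*

*(b) $D_{t_v-1}(c)\ge(A_v-r)u_v$.*

*(c) $D_{t_v}(c)\le y_v(c)u_v\le Y_v(c)u_v$.*

*Proof.* When $v$ arrives, $d(F,v)\ge\alpha_v=m_vu_v$. By Lemma 1, equality holds if $a_v<t_v$. The triangle inequality gives (a).

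A facility opened before round $a_v$ is at distance at least $m_vu_v\ge A_vu_v$ from $v$. A facility opened in rounds $a_v,\dots,t_v-1$ did not retire $v$, so its distance from $v$ exceeds $A_vu_v$. This gives (b). Part (c) holds because $z_v$ opens in round $t_v$. □

**Lemma 3.** *Every survivor $v$ satisfies*
$$\gamma_v\le 2m_vd_v^*+\frac{b_v(c_v)}{\sigma(A_v-1/2)} .$$
*The sum of $b_v(c_v)$ over all survivors is at most $\mathrm{Fac}^*$.*

*Proof.* If $r_v(c_v)\ge1/2$, the first term is at least $\alpha_v$. Otherwise the second term is. For the last claim, apply the invariant to each center after the final round. □

## 4 An Unknown Number of Demands

In this section $\sigma=1$ and $m_j=e^{A_j}+A_j$. Put $R(A)=(2+1/A)(e^A+A)$. Every share satisfies $\gamma_v\le(A_v+1)\alpha_v$. Hence a retired demand with $(2+1/A_v)r_v(c_v)\ge A_v+1$ satisfies $\gamma_v\le R(A_v)d_v^*$. We call the other retired demands *charged*. For a charged demand, define

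$$J_v=\big(e^{Y_v(c_v)-1}u_v,\ e^{A_v}u_v\big].$$

**Lemma 4.** *Let $V_c$ be the set of charged demands $v$ with $c_v=c$. Every $v\in V_c$ satisfies*
$$\alpha_v\le\frac{2A_v+1}{A_v^2}f_c\qquad\text{and}\qquad \gamma_v\le R(A_v)d_v^*+\frac{b_v(c)\|J_v\|}{A_v}.$$
*For every $\ell>0$, we have $\sum_{v\in V_c:\,\ell\in J_v}b_v(c)\le f_c$.*

*Proof.* We drop the subscript $v$ and the argument $c$ where possible. Since $v$ is charged, $A-r>A^2/(2A+1)$. The first claim follows from $\alpha(A-r)=b_v(c)\le f_c$.

Next, $\|J_v\|\ge A+1-Y$, so

$$\frac{b_v(c)\|J_v\|}{\alpha A}\ge\Big(1-\frac rA\Big)(A+1-Y)\ge A+1-Y-\frac{A+1}{A}\,r=1+(A-s)-\Big(2+\frac1A\Big)r .$$

Multiplying by $\alpha$ gives the second claim.

Finally, $e^{Y-1}\ge Y$ and $e^A\le m-r$. By Lemma 2, every $\ell\in J_v$ satisfies $D_{t_v}<\ell\le D_{a_v-1}$. If $\ell\in J_v\cap J_w$ and $t_w<a_v$, we would have $\ell>D_{t_w}\ge D_{a_v-1}\ge\ell$. So Corollary 1 applies to the demands of $V_c$ whose intervals contain $\ell$. □

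*Proof of Theorem 2.* By Lemma 3, the survivors' shares exceed their terms $R(A_v)d_v^*$ by at most $(2/A_1)\mathrm{Fac}^*$ in total. It remains to bound the excess $\sum_{v\in V_c}(\gamma_v-R(A_v)d_v^*)$ for each center $c$. We may assume $f_c>0$, since otherwise $V_c$ is empty.

(a) The demands of $V_c$ with $\alpha_v\le f_c/((A+1)n)$ have total share at most $f_c$. The intervals of the others lie in

$$\Big(\frac{f_c}{e\,m\,(A+1)\,n},\ \frac{(2A+1)e^Af_c}{A^2m}\Big].$$

As $(A+1)(2A+1)/A^2\le6$, this range has logarithmic length at most $\ln n+A+3$. Integrating the last claim of Lemma 4 against $d\ell/\ell$ bounds the excess of these demands by $f_c(\ln n+A+3)/A$. So the coefficient of $\mathrm{Fac}^*$ is at most $2/A+1+(\ln n+A+3)/A$, as claimed.

(b) Here $R(A_j)\le6e^{A_j}\le\max\{6e,\rho(n)\}$. Let $H=(A_n+1)(1+\ln n)$ and $Q=e\,m_nH$. The demands of $V_c$ with $\alpha_v\le f_c/(a_vH)$ have total share at most $f_c$, because $\sum_{j\le n}1/j\le1+\ln n$. For the others, $J_v\subseteq(f_c/(a_vQ),\,3f_c]$. So $\ell\in J_v$ implies $a_v>f_c/(Q\ell)$.

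Let $A(x)=\max\{1,\ln(\rho(x)/6)\}$, which is non-decreasing. By Lemma 4 and the substitution $x=f_c/(Q\ell)$, the excess of these demands is at most

$$f_c\Big(\ln(3Q)+\int_1^n\frac{dx}{xA(x)}\Big).$$

We have $\ln(3Q)=O(\ln\ln n)$. Substituting $x=(t/2)^t$, the integral becomes

$$\int_2^{\rho(n)}\frac{1+\ln3+\ln(t/6)}{\max\{1,\ln(t/6)\}}\,dt\le\rho(n)+O\Big(\frac{\rho(n)}{\ln\rho(n)}\Big).$$

Since $\ln\rho(n)=\Theta(\ln\ln n)$, part (b) follows. □

## 5 A Known Number of Demands

Fix a real number $L\ge30$. In every round we use the parameters

$$A=L+1,\qquad m=e^L+A,\qquad \sigma=\frac{2L}{2L+1}.$$

A demand $v$ bids $\alpha_v\beta(t)$ for a point at normalized distance $t\le A$, where

$$\beta(t)=\sigma(A-t)=L+\sigma(\tfrac12-t).$$

For a retired demand $v$, a center $c$ is *near* if $Y_v(c)\le5$, *distant* if $r_v(c)>2A/3$, and *intermediate* otherwise.

For an open facility $z$, let $h_z=d(z,c_z)$. A payer $v\in P_z$ is *tight* if $c_z$ is near $v$ and $1/2\le y_v(c_z)\le2$. The facility $z$ is *critical* if it has a tight payer. In that case its *leader* is a tight payer of largest unit. We denote this unit by $\bar u_z$ and set $\eta_z=h_z/\bar u_z$. Every tight $v\in P_z$ satisfies

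$$u_v\le\bar u_z\le4u_v\qquad\text{and}\qquad \tfrac12\le\eta_z\le y_v(c_z)\le2. \tag{2}$$

Let $\kappa_z=\eta_z/(2L)$ if $z$ is critical, and $\kappa_z=0$ otherwise. Thus $0\le\kappa_z\le1/L$.

For $v\in P_z$ and *every* center $c$, define

$$J_v(c)=\begin{cases}
(h_z,\ e^L\bar u_z] & \text{if $v$ is tight and $c=c_z$},\\
(\max\{y_v(c),\frac14\}\,u_v,\ e^Lu_v] & \text{in all other cases where $c$ is near},\\
(4Y_v(c)\,u_v,\ e^Lu_v] & \text{if $c$ is intermediate},\\
\emptyset & \text{if $c$ is distant}.
\end{cases}$$

The first three kinds are non-empty, since $Y_v(c)\le5A/3<e^L/4$ unless $c$ is distant. The *credit* and the *correction* of $v$ are

$$E_v=\frac1L\sum_{c\in F^*}b_v(c)\,\|J_v(c)\|,\qquad T_v=\kappa_z\big(b_v(c_z)-b_v(z)\big).$$

### 5.1 The Total Credit

An interval of the first kind may include scales that were passed before the demand arrived. The next lemma shows that no scale is overloaded as a result.

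**Lemma 5.** *For every center $c$ and every $\ell>0$, we have $\sum_{v:\,\ell\in J_v(c)}b_v(c)\le f_c$.*

*Proof.* Write $D_j=D_j(c)$. Lemma 2 gives three facts about a retired demand $v$:

$$\ell\in J_v(c)\ \text{ implies }\ \ell>D_{t_v},\ \text{ and even }\ \ell>4D_{t_v}\text{ if $c$ is intermediate}; \tag{3}$$

$$\text{if $c$ is not distant, then }\ D_{a_v-1}\ge e^Lu_v; \tag{4}$$

$$\text{if $c$ is near, then }\ D_{t_v-1}\ge26u_v>5\,d(z_v,c)\ge5D_{t_v}. \tag{5}$$

By Corollary 1, it suffices to rule out demands $v,w$ with $\ell\in J_v(c)\cap J_w(c)$ and $t_w<a_v$. For such a pair, (3) and (4) give

$$\ell>D_{t_w}\ge D_{a_v-1}\ge e^Lu_v. \tag{6}$$

So $J_v(c)$ is of the first kind. Let $x$ be the leader of $z_v$. Then $c$ is near $x$, and (2) and (6) give $\ell\le e^Lu_x\le4e^Lu_v\le4D_{t_w}$. By (3), $c$ is not intermediate for $w$. Since $J_w(c)$ is non-empty, $c$ is near $w$.

Applying (4) to $x$, we get $D_{t_w}<\ell\le e^Lu_x\le D_{a_x-1}$. Hence $a_x\le t_w<a_v\le t_v=t_x$. In particular $a_x<t_x$, so the upper bound of Lemma 2(a) holds for $x$. Using (2), the inequality $4(m+5)\le5e^L$, and (6), we obtain

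$$D_{t_w-1}\le D_{a_x-1}\le(m+5)u_x\le4(m+5)u_v\le5e^Lu_v\le5D_{t_w}.$$

This contradicts (5) for $w$. □

**Lemma 6.** *If there are at most $n$ demands, then $\sum_vE_v\le(\frac{\ln n}{L}+3)\,\mathrm{Fac}^*$.*

*Proof.* Fix a center $c$ and consider the demands with $J_v(c)\ne\emptyset$. Each satisfies $f_c\ge b_v(c)\ge\sigma A\alpha_v/3\ge10\alpha_v$. By the definition of the intervals and (2),

$$\|J_v(c)\|\le L+\ln4\qquad\text{and}\qquad J_v(c)\subseteq(u_v/4,\ 4e^Lu_v]\subseteq\Big(\frac{\alpha_v}{4m},\ f_c\Big].$$

A demand with $\alpha_v\le f_c/(An)$ bids at most $f_c/n$. Together, these demands receive credit at most $(1+\frac{\ln4}{L})f_c\le1.1f_c$ from $c$.

The remaining intervals lie in $(f_c/(4mAn),\,f_c]$. Integrating Lemma 5 against $d\ell/\ell$, their demands receive at most $f_c\ln(4mAn)/L$ from $c$. Since $\ln(4mA)\le L+\ln(8A)\le1.2L$, summing over the centers proves the lemma. □

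### 5.2 The Share of a Demand

**Lemma 7.** *Every retired demand $v$ satisfies $\gamma_v\le2m\,d_v^*+E_v+T_v$.*

*Proof.* Let $z=z_v$ and $c=c_v$. Write $s,r,y,Y$ for $s_v,r_v(c),y_v(c),Y_v(c)$. After dividing by $\alpha_v$, we must show that

$$S=2r+\frac{E_v+T_v}{\alpha_v}-1-\beta(s)$$

is non-negative. The function $b_v$ is $m$-Lipschitz, and $c_z$ is a center nearest to $z$. Therefore

$$y_v(c_z)\le y\qquad\text{and}\qquad T_v/\alpha_v\ge-y_v(c_z)/L\ge-Y/L. \tag{7}$$

If $c$ is distant, then

$$S\ge2r-\frac{r+s}{L}-1-\sigma(A-s)\ge\Big(2-\frac1L\Big)r-1-A\ge0.3A-1>0 .$$

Otherwise, write $\|J_v(c)\|=L+g$. Let $\alpha_vE'\ge0$ be the credit that $v$ receives from centers other than $c$. Then

$$S=2r-1+\sigma(s-r)+g\,\frac{\beta(r)}L+\frac{T_v}{\alpha_v}+E'. \tag{8}$$

We have $2r+\sigma(s-r)\ge\sigma Y$ and $\sigma-1/L\ge0.95$. So (7) gives

$$S\ge0.95\,Y-1+g\,\frac{\beta(r)}L+E'. \tag{9}$$

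Here $0<\beta(r)/L\le1.02$. If $c$ is near, then also $\beta(r)/L\ge(L-5)/L\ge5/6$. There are five cases.

*Case 1: $c$ is intermediate.* Then $Y>5$ and $g=-\ln(4Y)$. By (9), $S\ge0.95Y-1-1.02\ln(4Y)$. This expression is positive at $Y=5$ and increasing afterwards.

*Case 2: $c$ is near and $y>2$.* Then $g=-\ln y$, and $S\ge0.95y-1-1.02\ln y$. This expression is positive at $y=2$ and increasing afterwards.

*Case 3: $c$ is near and $y<1/2$.* If $y\le1/4$, then $S\ge\frac56\ln4-1>0$. Otherwise $S\ge0.95y-1-\frac56\ln y$. This expression is decreasing on $[1/4,1/2]$ and positive at $1/2$.

*Case 4: $c$ is near, $1/2\le y\le2$, and $c\ne c_z$.* Then $g\ge-\ln2$, so $S\ge E'-2$. By (7), $r_v(c_z)\le s+y_v(c_z)\le7$, and so $Y_v(c_z)\le12$. Thus $c_z$ is not distant. Whichever kind the interval $J_v(c_z)$ is, its logarithmic length is at least $L-\ln48\ge L/2$. Hence $E'\ge(L-7)/2>2$.

*Case 5: $c$ is near, $1/2\le y\le2$, and $c=c_z$.* Now $v$ is tight. Put $\delta=s-r$ and $g_0=1-\eta_z$. Then $g=-\ln\eta_z\ge g_0$, and

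$$2r=Y-\delta,\qquad \frac{\beta(r)}L=1+\frac{\sigma(1-Y+\delta)}{2L},\qquad \frac{T_v}{\alpha_v}=\frac{\eta_z\sigma\delta}{2L}.$$

In (8), replace $g$ by $g_0$, drop $E'$, and substitute these identities. The coefficient of $\delta$ is

$$-1+\sigma\Big(1+\frac{g_0+\eta_z}{2L}\Big)=-1+\sigma\Big(1+\frac1{2L}\Big)=0 .$$

By (2), $Y-1\ge\eta_z-1=-g_0$ and $|g_0|\le1$. The remaining terms therefore give

$$S\ge(Y-1)\Big(1-\frac{\sigma g_0}{2L}\Big)+g_0\ge-g_0\Big(1-\frac{\sigma g_0}{2L}\Big)+g_0=\frac{\sigma g_0^2}{2L}\ge0 .\qquad\square$$

### 5.3 The Total Correction

The corrections of the payers of $z$ can have a substantial positive sum only if $z$ is cheaper than every point very close to $c_z$. These price differences telescope.

**Lemma 8.** $\sum_vT_v\le2\,\mathrm{Fac}^*+(C+\mathrm{Asg}^*)/m$.

*Proof.* Fix a center $c$ and let $\varphi(\ell)=\min\{f_x:d(x,c)\le\ell\}$. This function is non-increasing, with values in $[0,f_c]$.

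Let $z$ be a critical facility with $c_z=c$, and let $x$ attain the minimum in $\varphi(h_z/m^2)$. Since the bids are $m$-Lipschitz, Corollary 1 at the point $x$ gives

$$\sum_{v\in P_z}b_v(c)\le\varphi(h_z/m^2)+|P_z|\,h_z/m .$$

By (1), $\sum_{v\in P_z}b_v(z)=f_z\ge\varphi(h_z)$. As $0\le\kappa_z\le1/L$, we get

$$\sum_{v\in P_z}T_v\le\frac{\varphi(h_z/m^2)-\varphi(h_z)}{L}+\frac{|P_z|\,h_z}{m}. \tag{10}$$

Let $z_1,\dots,z_q$ be the critical facilities with nearest center $c$, in order of opening, and put $h_i=h_{z_i}$. Applying (5) to a tight payer $v$ of $z_{i+1}$ gives $h_i\ge D_{t_v-1}(c)>5h_{i+1}$.

Let $k=\lceil\log_5m^2\rceil\le2L$. Put $\varphi_i=\varphi(h_i)$ for $i\le q$ and $\varphi_i=f_c$ for $i>q$. If $i+k\le q$, then $h_{i+k}\le h_i/m^2$. So $\varphi(h_i/m^2)\le\varphi_{i+k}$ for every $i\le q$, and

$$\sum_{i=1}^q\big(\varphi(h_i/m^2)-\varphi(h_i)\big)\le\sum_{i=1}^q(\varphi_{i+k}-\varphi_i)\le kf_c\le2Lf_c .$$

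Thus the first terms of (10), over all critical facilities, add up to at most $2\,\mathrm{Fac}^*$.

For the second terms, each $v\in P_z$ satisfies $h_z\le d(z,v)+d_v^*\le\alpha_v+d_v^*$. The sets $P_z$ are disjoint, so $\sum_z|P_z|h_z\le C+\mathrm{Asg}^*$. Payers of non-critical facilities have zero correction. □

*Proof of Theorem 1.* Combine Lemmas 3, 6, 7 and 8, noting that $\sigma(A-1/2)=L$. For every $L\ge30$ we obtain

$$C\le\frac m{m-1}\Big[\Big(\frac{\ln n}L+6\Big)\mathrm{Fac}^*+(2m+1)\,\mathrm{Asg}^*\Big]. \tag{11}$$

Let $\rho=\rho(n)\ge e^{31}$, and choose $L$ so that $e^L=\rho/2-\ln\rho$. Then $\rho/e\le e^L\le\rho$, so $30\le\ln\rho-1\le L\le\ln\rho$. It follows that $\rho/2\le m\le\rho/2+1$. Moreover,

$$\ln(\rho/2)-L=\ln\Big(1+\frac{\ln\rho}{e^L}\Big)\le\frac{e\ln\rho}{\rho},$$

and therefore

$$\frac{\ln n}L=\frac{\rho\ln(\rho/2)}L\le\rho+\frac{e(L+1)}L\le\rho+3 .$$

By Lemma 1 and (11), the ratio is at most $(1+\frac2{\rho-2})(\rho+9)\le\rho+12$. □

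## 6 The Lower Bound

As in [4], the adversary descends a tree. We use a metric that is not the tree metric, in order to force the factor $2$ described in Section 2.

*Proof of Theorem 3.* Let $\rho=\rho(n)$, and set

$$k=\lfloor\rho\rfloor-2\ge18,\qquad q=k/2,\qquad \lambda_i=\frac{q^{-i}}{2(k+1)} .$$

Note that $(k+1)\sum_{i\ge0}\lambda_i\le1$.

*The metric.* The points are the nodes of a complete $k$-ary tree of depth $k$. Leaves have opening cost $1$ and internal nodes have opening cost $\infty$. Form a graph by joining each internal node of depth $i$ to every leaf below it with an edge of length $\lambda_i$. There are no other edges. Let $d$ be the shortest-path metric of this graph.

Let $x$ be an internal node of depth $i\ge1$, and consider a path from $x$ to a leaf not below $x$. Its first edge has length $\lambda_i$ and ends at a leaf below $x$. Its first vertex outside the subtree of $x$ is a proper ancestor of $x$. The path enters and leaves that ancestor by edges of length at least $q\lambda_i$. So its length is at least $(2q+1)\lambda_i=(k+1)\lambda_i$.

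*The demands.* Phase $i$ starts at a node $x_i$ of depth $i$ with no open facility below it, and $x_0$ is the root. The adversary issues demands at $x_i$ until the algorithm opens a facility below $x_i$, or until $N_i=\lceil k/(2\lambda_i)\rceil$ demands have been issued.

The sequence ends if the phase had $N_i$ demands or if at least $k$ facilities are open. Otherwise some child of $x_i$ has no open facility in its subtree, and this child becomes $x_{i+1}$. Every phase with fewer than $N_i$ demands opens a new facility, so the sequence ends in phase $k-1$ at the latest.

Since $q^2\ge4k+5$, the number of demands is at most

$$\sum_{i<k}N_i\le k+2k(k+1)q^{k-1}\le(4k+5)q^k\le q^{k+2}\le(\rho/2)^\rho=n .$$

Let $c$ be a leaf below the node of the last phase. We pad the sequence to length $n$ with demands at $c$.

*The costs.* Let $n_i$ be the number of demands in phase $i$, and let $X=\sum_in_i\lambda_i$. The solution that opens only $c$ costs at most $1+X$.

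Phase $0$ has a single demand. In any later phase $i$, every demand except possibly the last is assigned at distance at least $(k+1)\lambda_i$. Let $F$ be the algorithm's facility set before the padding. The algorithm pays at least

$$|F|+(k+1)\sum_i(n_i-1)\lambda_i\ge|F|-1+(k+1)X .$$

By the stopping rule, $|F|\ge k$ or $2X\ge k$, and $|F|\ge1$ always holds. In both cases the algorithm pays at least $(k-1)(1+X)$. Its ratio is therefore at least $k-1>\rho-4$. □

## 7 Conclusions

For a known number of demands, the optimal deterministic ratio of Online Non-Uniform Facility Location is $\rho(n)\pm O(1)$. It is attained by a primal-dual algorithm that scales its bids and retires each demand once the demand has paid.

Three questions remain. First, without the knowledge of $n$, our upper bound exceeds $\rho(n)$ by $O(\rho(n)/\ln\ln n)$, and we do not know whether an unbounded loss is necessary. Second, the adversary of Theorem 3 reacts to the algorithm's decisions and uses forbidden locations. So the theorem does not determine the ratio of randomized algorithms, or the ratio when every point has the same finite cost. Third, our analysis depends on retirement, so it does not settle the question from [3] of whether SNFL itself has ratio $\Theta(\log n)$.
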